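# Transductive Ranking on Graphs: A Short Proof of the Generalization Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

In transductive ranking, one sees the labels of some vertices of a graph and must order all of its vertices. Agarwal (2008) proved a generalization bound for stable algorithms for this problem, and in particular for regularization with a graph kernel, when the labeled vertices are drawn without replacement. We give a short, self-contained proof of this bound. The proof inserts a random test pair into the training set and applies the inequality $e^x\ge 1+x$. It needs no martingale, no bounded differences inequality, and no separate estimate of the expected error. It also yields a stronger bound.

## 1 Introduction

Algorithmic stability is a standard source of generalization bounds, both for classification and regression (Bousquet and Elisseeff, 2002) and for ranking (Agarwal and Niyogi, 2009). The usual proofs bound the expected gap between true and training error, and then show that the gap is concentrated around its expectation. In transductive learning the second step takes extra work, because the training points are drawn without replacement (El-Yaniv and Pechyony, 2006; Cortes et al, 2009).

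In this paper we revisit the main result of Agarwal (2008, Theorems 7 and 8), a bound of this kind for ranking on graphs. Its original proof bounds the expected gap by splitting the vertex pairs into four classes and counting how often each loss term occurs. It then applies the concentration inequality of El-Yaniv and Pechyony (2006), estimates the resulting sum by an integral, and quotes a stability theorem of Agarwal and Niyogi. The simplest earlier route we know of substitutes the concentration inequality of Cortes et al (2009). That inequality still rests on a martingale bound, a matching of permutations and an integral estimate, and the expected gap must still be treated separately.

We replace all the probabilistic steps by one calculation. A coupling turns a random test pair into a random training pair, and this directly bounds the derivative of the moment generating function of the gap.

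Our argument builds on two lines of work. Bounding such a derivative through a coupling is a technique from Stein's method (Chatterjee, 2007). Our calculation is closest to the lower-tail argument of Ghosh and Goldstein (2011), and forcing a random object into a sample is the usual way to construct their size-biased couplings. The idea of using stability itself to prove concentration is due to Feldman and Vondrák (2018), who treat independent samples and pointwise losses by a differentially private selection among many data sets. Our bound depends on the stability parameter in the same way as theirs. Feldman and Vondrák (2019) report that Weinberger and Rakhlin also obtained that rate, by deriving a bound on the moment generating function from a second moment bound. Our contribution is the direct argument for pairs drawn without replacement.

We fix notation in Section 2, and recall the algorithm and prove its stability in Section 3. The main result is proved in Section 4.1. Section 4.2 treats sampling with replacement, and Section 5 contains a discussion. The appendices prove supplementary statements and are not needed for the main result.

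## 2 Preliminaries

Let $V=\{1,\dots,n\}$ be the vertex set of a graph, and let each vertex $i$ have a fixed label $y_i\in[0,M]$, where $M>0$. An algorithm receives the labels of a set $S\subset V$ of size $m$ and returns a ranking function $f_S:V\to\mathbb R$, which we also view as a vector in $\mathbb R^n$. We assume $2\le m<n$, since for $S=V$ the true and training errors coincide.

A *pair* is a two-element subset of $V$. For a ranking loss $\ell$ and a pair $p=\{i,j\}$ with $i<j$, we write $\ell(f,p)=\ell(f,i,j)$. For $A\subseteq V$, let $R_A^\ell(f)$ be the average of $\ell(f,p)$ over the pairs $p\subseteq A$. With $\Delta=|y_i-y_j|$ and $s=(f_i-f_j)\operatorname{sgn}(y_i-y_j)$, the discrete, hinge and clipped hinge losses are

$$
\ell_{\rm disc}=\Delta\left(\mathbf I_{\{s<0\}}+\tfrac12\mathbf I_{\{s=0\}}\right),\qquad
\ell_{\rm h}=(\Delta-s)_+,\qquad
\ell_1=\min\{\Delta,\ell_{\rm h}\}.
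$$

They satisfy $0\le\ell_{\rm disc}\le\ell_1\le M$, and

$$
|\ell(f,p)-\ell(f',p)|\le 2\|f-f'\|_\infty\qquad\text{for }\ell\in\{\ell_{\rm h},\ell_1\}. \tag{1}
$$

The quantity we wish to bound is the ranking error $R_V(f)=R_V^{\ell_{\rm disc}}(f)$.

Two training sets are *neighbors* if one is obtained from the other by replacing a single vertex. The replaced vertex lies in a fraction $2/m$ of the training pairs. So if $S,T$ are neighbors and $u$ is a function on pairs with values in an interval of length $b$, then

$$
\Big|\operatorname*{avg}_{p\subseteq S}u(p)-\operatorname*{avg}_{p\subseteq T}u(p)\Big|\le\frac{2b}{m}. \tag{2}
$$

**Definition 1 (Uniform transductive loss stability)** *An algorithm has stability $\beta=\beta(m)$ with respect to $\ell$ if $|\ell(f_S,p)-\ell(f_T,p)|\le\beta$ for all neighbors $S,T$ of size $m$ and all pairs $p$.*

## 3 Basic Algorithm

Let $\mathbf K$ be a symmetric positive semi-definite $n\times n$ matrix, such as the pseudo-inverse of a graph Laplacian, and let $K_{\max}=\max_iK_{ii}$. Give its column space $\mathcal F$ the inner product $\langle f,g\rangle=f^T\mathbf K^+g$, where $\mathbf K^+$ is the pseudo-inverse. The $i$th column $\mathbf K_i$ satisfies $\langle f,\mathbf K_i\rangle=f_i$ and $\|\mathbf K_i\|^2=K_{ii}$. Hence, by the Cauchy–Schwarz inequality,

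$$
\|f\|_\infty^2\le K_{\max}\|f\|^2\qquad(f\in\mathcal F). \tag{3}
$$

For $\lambda>0$, the algorithm of Agarwal (2008) returns¹

$$
f_S=\operatorname*{argmin}_{f\in\mathcal F}J_S(f),\qquad J_S(f)=R_S^{\ell_{\rm h}}(f)+\lambda\|f\|^2. \tag{4}
$$

Its stability follows from the standard strong convexity argument (Bousquet and Elisseeff, 2002; Agarwal and Niyogi, 2009), which we give in full.

**Theorem 1** *The algorithm (4) has stability $\beta=8K_{\max}/(\lambda m)$ with respect to $\ell_1$.*

**Proof** Let $S,T$ be neighbors and put $h=f_T-f_S$. Since $R_S^{\ell_{\rm h}}$ is convex, for $0<\theta<1$ we have

$$
J_S(f_S)\le J_S(f_S+\theta h)\le(1-\theta)J_S(f_S)+\theta J_S(f_T)-\lambda\theta(1-\theta)\|h\|^2 .
$$

Rearranging, dividing by $\theta$ and letting $\theta\to0$ gives $\lambda\|h\|^2\le J_S(f_T)-J_S(f_S)$. Add to this the same inequality with $S$ and $T$ exchanged. The regularizers cancel, and with $u(p)=\ell_{\rm h}(f_T,p)-\ell_{\rm h}(f_S,p)$ we get from (1) and (2)

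$$
2\lambda\|h\|^2\le\operatorname*{avg}_{p\subseteq S}u(p)-\operatorname*{avg}_{p\subseteq T}u(p)\le\frac{8\|h\|_\infty}{m}.
$$

By (3), $\|h\|_\infty\le4K_{\max}/(\lambda m)$. Now apply (1) to $\ell_1$. □

¹ Agarwal (2008) displays a minimum over all $f:V\to\mathbb R$, but identifies and analyzes it as regularization in $\mathcal F$. We make the restriction explicit because the null space of a singular $\mathbf K$ would otherwise go unpenalized.

## 4 Generalization Bounds

We now bound the error of $f_S$ for a random training set $S$. We begin with the main case, in which $S$ is drawn without replacement, and then turn to independent draws.

### 4.1 Uniform Sampling Without Replacement

Let $\mathcal T_m$ be the uniform distribution on the subsets of $V$ of size $m$. The following result applies to any stable algorithm.

**Theorem 2** *Let $\ell$ be a ranking loss with values in $[0,B]$, where $B>0$, and consider an algorithm with stability $\beta$ with respect to $\ell$. For every $0<\delta<1$, with probability at least $1-\delta$ over $S\sim\mathcal T_m$,*

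$$
R_V^\ell(f_S)<R_S^\ell(f_S)+\frac{2(n-m)}{n}\,\beta+2\sqrt{B(m\beta+B)}\,\sqrt{\frac{2(n-m)}{mn}\ln\frac1\delta}.
$$

**Proof** Put

$$
\phi(S)=R_V^\ell(f_S)-R_S^\ell(f_S),\qquad q=\frac{n-m}{n},\qquad c=2\beta+\frac{2B}{m}.
$$

Passing to a neighbor changes $\phi$ by at most $c$. Indeed, changing the learned function moves each of the two averages by at most $\beta$, and changing the training pairs costs at most $2B/m$ by (2).

Draw $S\sim\mathcal T_m$ and, independently, a uniform pair $p\subseteq V$. Let $D=|p\setminus S|$, so that $\mathbf E[D\mid S]=2q$. Form $T$ from $S$ by inserting the $D$ missing vertices of $p$ and deleting $D$ uniformly chosen vertices of $S\setminus p$. The law of $(T,p)$ is invariant under permutations of $V$, and these act transitively on the choices of an $m$-set together with a pair inside it. Therefore $T\sim\mathcal T_m$, and given $T$, the pair $p$ is uniform among the pairs in $T$.

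Thus $p$ is a test pair for $S$ and a training pair for $T$. The two sets are $D$ replacements apart, so $\ell(f_S,p)-\ell(f_T,p)\le\beta D$ and $\phi(T)\ge\phi(S)-cD$. For $t\ge0$, let $Z(t)=\mathbf E\,e^{t\phi(S)}$. Using $e^{-tcD}\ge1-tcD$ and $0\le\ell\le B$, we obtain

$$
\begin{aligned}
Z'(t)&=\mathbf E\Big[\ell(f_S,p)\,e^{t\phi(S)}-\ell(f_T,p)\,e^{t\phi(T)}\Big]\\
&\le\mathbf E\Big[\big(\ell(f_S,p)-(1-tcD)\,\ell(f_T,p)\big)\,e^{t\phi(S)}\Big]\\
&\le(\beta+tcB)\,\mathbf E\big[D\,e^{t\phi(S)}\big]\;=\;2q(\beta+tcB)\,Z(t).
\end{aligned} \tag{5}
$$

Since $Z(0)=1$, integration gives $\ln Z(t)\le2q\beta t+qcBt^2$. For $\varepsilon>0$, Markov's inequality with $t=\varepsilon/(2qcB)$ then yields

$$
\mathbf P\big(\phi(S)\ge2q\beta+\varepsilon\big)\le e^{-t\varepsilon+qcBt^2}=e^{-\varepsilon^2/(4qcB)}.
$$

Take $\varepsilon=2\sqrt{qcB\ln(1/\delta)}$. □

For the kernel algorithm this gives the main result.

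**Theorem 3** *Let $\mathbf K$ be symmetric positive semi-definite, let $\lambda>0$, and let $f_S$ be given by (4). For every $0<\delta<1$, with probability at least $1-\delta$ over $S\sim\mathcal T_m$,*

$$
R_V(f_S)<R_S^{\ell_1}(f_S)+\frac{16K_{\max}(n-m)}{\lambda mn}+2\sqrt{M\Big(\frac{8K_{\max}}{\lambda}+M\Big)}\,\sqrt{\frac{2(n-m)}{mn}\ln\frac1\delta}.
$$

**Proof** Apply Theorem 2 with $\ell=\ell_1$, $B=M$ and the value of $\beta$ from Theorem 1, and use $\ell_{\rm disc}\le\ell_1$. □

**Remark** Under the same hypotheses, Theorem 7 of Agarwal (2008) bounds the gap $R_V^\ell(f_S)-R_S^\ell(f_S)$ by

$$
\frac{4(n-m)}{n}\,\beta+2(m\beta+B)\sqrt{\frac{2(n-m)}{mn}\ln\frac1\delta}.
$$

Theorem 8 there bounds $R_V(f_S)-R_S^{\ell_1}(f_S)$ by this expression with $B=M$ and $\beta=16K_{\max}/(\lambda m)$. Since $\sqrt{B(m\beta+B)}\le m\beta+B$, Theorems 2 and 3 imply both results with their stated constants.

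As in Agarwal (2008), the bound for the Laplacian kernel can be expressed in terms of the graph.

**Corollary 1** *Let $G$ be a connected, weighted, undirected graph on $V$ with normalized Laplacian $\mathbf L$, largest weighted degree $d$, smallest edge weight $w_{\min}>0$ and unweighted diameter $\rho$. For $\mathbf K=\mathbf L^+$, Theorem 3 holds with $\rho d/w_{\min}$ in place of $K_{\max}$.*

This follows from the known estimate $L^+_{ii}\le\rho d/w_{\min}$, whose proof is recalled in Appendix A.

### 4.2 Uniform Sampling With Replacement

Now let $S=(i_1,\dots,i_m)$ have independent entries with the uniform distribution $\mathcal U$ on $V$. Training errors are averages over pairs of positions, and two samples are neighbors if they differ in one position. With these conventions, (2) and the proof of Theorem 1 are unchanged. A variant of (5), given in Appendix B, proves the following.

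**Theorem 4** *Let $\mathbf K$ be symmetric positive semi-definite, let $\lambda>0$, and let $f_S$ be given by (4). For every $0<\delta<1$, with probability at least $1-\delta$ over $S\sim\mathcal U^m$,*

$$
R_V(f_S)<\frac{n}{n-1}\left(R_S^{\ell_1}(f_S)+\frac{16K_{\max}}{\lambda m}+\sqrt{M\Big(\frac{8K_{\max}}{\lambda}+M\Big)}\,\sqrt{\frac2m\ln\frac1\delta}\right).
$$

This implies Theorem 4 of Agarwal (2008) and, with Appendix A, its corollary for the Laplacian kernel.

## 5 Discussion

The calculation (5) does the work of both halves of the usual stability proof. At $t=0$ it reads $\mathbf E\,\phi(S)\le2q\beta$, which replaces the four-class count. For $t>0$ it replaces the concentration inequality. The factor $q=(n-m)/n$, previously obtained by summing squared bounds on martingale increments, is here the probability that a test vertex is unlabeled.

The argument also improves the dependence on $\lambda$. Fix $M$, $K_{\max}>0$ and $\delta$, and suppose $m\le n/2$. The terms added to the training error in Theorem 3 vanish as soon as $\lambda m\to\infty$, whereas the original bound requires $\lambda\sqrt m\to\infty$.

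We do not claim that the bounds are optimal. When $m\beta$ is small relative to $B$, the inequality of Cortes et al (2009) gives a constant in the last term that is better by a factor of about two. For independent samples and pointwise losses, longer arguments give a better dependence on $\beta$ (Feldman and Vondrák, 2019; Bousquet et al, 2020; Nguyen-Cung and Nguyen, 2026).

## A Proof of Corollary 1

The argument is that of Agarwal (2008, Theorem 5), which adapts one of Herbster et al (2005).

**Proof** [of Corollary 1] Let $d_v$ be the weighted degree of $v$. Fix $i$ with $L^+_{ii}>0$, let $f$ be the $i$th column of $\mathbf L^+$, and put $g_v=f_v/\sqrt{d_v}$. Summing over the undirected edges of $G$, we have

$$
L^+_{ii}=f^T\mathbf Lf=\sum_{\{u,v\}}w(u,v)(g_u-g_v)^2 .
$$

The vector $f$ is orthogonal to the null vector $(\sqrt{d_v})_v$ of $\mathbf L$, so $g_j<0$ for some $j$. Keep only the edges of a shortest path from $i$ to $j$. There are at most $\rho$ of them, so the Cauchy–Schwarz inequality gives

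$$
L^+_{ii}\ge\frac{w_{\min}}{\rho}(g_i-g_j)^2\ge\frac{w_{\min}}{\rho d}(L^+_{ii})^2 .
$$

Hence $K_{\max}\le\rho d/w_{\min}$, and the bound in Theorem 3 is increasing in $K_{\max}$. □

## B Proof of Theorem 4

**Proof** [of Theorem 4] Let $R_{\mathcal U}^\ell(f)$ be the average of $\ell(f,i,j)$ over $(i,j)\in V^2$. Put

$$
\phi(S)=R_{\mathcal U}^{\ell_1}(f_S)-R_S^{\ell_1}(f_S),\qquad a(S)=\ell_1(f_S,i_1,i_2),\qquad Z(t)=\mathbf E\,e^{t\phi(S)}.
$$

As before, $\phi$ changes by at most $c=2\beta+2M/m$ between neighbors, where $\beta=8K_{\max}/(\lambda m)$. Form $T$ from $S$ by replacing $i_1,i_2$ with fresh independent draws $i_1',i_2'$. Neither $f_S$ nor $\phi(S)$ depends on the order of the sample, so

$$
Z'(t)=\mathbf E\Big[\big(\ell_1(f_S,i_1',i_2')-a(S)\big)e^{t\phi(S)}\Big]\le2\beta Z(t)+\mathbf E\Big[\big(a(T)-a(S)\big)e^{t\phi(S)}\Big]. \tag{6}
$$

Fix $i_3,\dots,i_m$, and let $\mathbf E_s$ denote the average over $(i_1,i_2)\in V^2$ with weights proportional to $e^{s\phi(S)}$. The conditional value of the last expectation in (6) is $(\mathbf E_0a-\mathbf E_ta)\,\mathbf E_0e^{t\phi}$.

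As $(i_1,i_2)$ varies, $a$ and $\phi$ stay in intervals of lengths $M$ and $2c$. Their standard deviations under any weights are therefore at most $M/2$ and $c$. The Cauchy–Schwarz inequality gives the following instance of Grüss's inequality:

$$
\Big|\frac{d}{ds}\mathbf E_sa\Big|=\big|\operatorname{Cov}_s(a,\phi)\big|\le\frac{Mc}{2}.
$$

Thus $\mathbf E_0a-\mathbf E_ta\le tMc/2$ for $t\ge0$, and (6) yields $Z'(t)\le(2\beta+tMc/2)Z(t)$. Integrating and applying Markov's inequality with $t=2\varepsilon/(Mc)$, we get

$$
\mathbf P\big(\phi(S)\ge2\beta+\varepsilon\big)\le e^{-\varepsilon^2/(Mc)}.
$$

Take $\varepsilon=\sqrt{Mc\ln(1/\delta)}$. Finally, $\ell_1(f,i,i)=0$ for all $i$, so $R_V(f)\le R_V^{\ell_1}(f)=\frac{n}{n-1}R_{\mathcal U}^{\ell_1}(f)$. □
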